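\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
    \begin{Large} A threshold for computing the Euclidean distance retraction on random manifolds\end{Large}\\[2mm]
    Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Euclidean distance retraction sends a tangent vector $v$ at $p$ to the point of the manifold closest to $p+v$. Heaton and Himmelmann compute it by following one real solution of the Lagrange equations along the tangent line. We ask how far that solution can be followed on a typical implicitly-defined manifold of large dimension.

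For the manifold cut out of the unit sphere in $\R^n$ by about $\alpha n$ random equations of degree $D$, we prove that there is a threshold at $\alpha=D/(2D-1)$. Below it, the retraction is single-valued and smooth along the whole length of all but an exponentially small fraction of the tangent lines. Above it, the same holds up to an explicit step length, at which the problem becomes ill-conditioned. For every shorter step the homotopy finds the global closest point in a number of Newton iterations that does not depend on $n$. We also find the limit of the retraction curve, which is an arc of a convex algebraic oval.
\end{abstract}

\section{Introduction}

A step of a Riemannian optimization method moves from a point $p$ of a manifold $\M\subset\R^n$ to a point $p+tv$ on a tangent line, and must then return to $\M$. Returning to the closest point $R_p(tv)$ gives a second-order retraction for small $t$ \cite{AM}. When $\M$ is known only through its equations, Heaton and Himmelmann \cite{HH} compute $R_p(tv)$ by homotopy continuation. The closest point to $p$ is $p$ itself, and they track this single real solution as $t$ grows. Their convergence theorem assumes that the path stays in a tubular neighborhood of $\M$, and it concludes that some finite number of steps is enough.

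How long may the step be, and how many homotopy steps does it cost? The standard way to certify a tubular neighborhood is to bound the reach of $\M$ from below, and such bounds are available for random equations \cite{LT}. But the reach is governed by the worst normal direction at the worst point. One may hope that a typical tangent line does much better. On the other hand, the points with two closest points generally form a hypersurface. A real line cannot be perturbed away from a hypersurface that it crosses, and after a crossing the tracked solution is no longer the retraction.

We answer the question for Kostlan's random equations, when the codimension is a fixed fraction $\alpha$ of the ambient dimension and the degree $D$ is fixed. If $\alpha<D/(2D-1)$, a typical tangent line never comes near a point where the closest point is non-unique or degenerate. This range includes $\alpha\le 1/2$ in every degree. If $\alpha>D/(2D-1)$, the line keeps its distance from such points up to an explicit length $t_*$, and at $t_*$ that distance tends to zero with growing $n$.

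The closest earlier work comes from the theory of spin glasses. For rotation-invariant Gaussian equations, Montanari and Subag \cite[Prop.~3.2, Thm.~1]{MS} exclude approximate solutions below a radius $\sqrt{q_0}$ and construct approximate solutions by a first-order algorithm, whose behavior changes at a second radius $\sqrt{q_{\rm RS}}$. Our function $\rho$ and region $\mathcal U$ in Section~\ref{sec:slices} are their $q_0$ and $\{q<q_{\rm RS}\}$, so the number $D/(2D-1)$ can be read off from their formulas. Kent-Dobias \cite[Eqn.~12]{KD} finds the distance from a fixed point to a random manifold, which is our limiting case $t=\infty$, by a nonrigorous computation of the mean Euler characteristic. We also borrow the idea of \textit{topological trivialization} \cite{FL,BCNS}, in which a Kac--Rice count shows that a random function has almost no critical points. What we add concerns exact solutions. We prove that the closest point is unique and uniformly nondegenerate, simultaneously along a line that is tangent to the manifold and hence correlated with its equations. To our knowledge this statement, the limit curve, the length $t_*$ and the dimension-free step count are new.

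In Section~\ref{sec:model} we describe the random model and the limit curve, and state Theorem~\ref{thm:main}. In Section~\ref{sec:slices} we cut the manifold into a one-parameter family of rotation-invariant slices and prove Theorem~\ref{thm:slices}, which locates the closest point on every slice. Section~\ref{sec:homotopy} deduces Theorem~\ref{thm:main}, bounds the number of homotopy steps in Corollary~\ref{cor:steps}, and passes from one tangent line to most tangent lines of a fixed manifold in Corollary~\ref{cor:typical}.

\section{The Retraction on a Random Manifold}\label{sec:model}

Fix an integer $D\ge2$ and a number $\alpha\in(0,1)$. Let $n\to\infty$ with $m/n\to\alpha$, and write $N=n-2$. Constants never depend on $n$. An event holds \textit{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cn}$ for large $n$, where $c>0$ may depend on all fixed parameters. We write $|\cdot|$ for Euclidean norms and the induced operator norms.

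\begin{definition}\label{def:model}
Let the $\zeta_{i,j_1,\dots,j_D}$ be independent standard Gaussians, and set
\[
g_i(x)=N^{-1/2}\sum_{j_1,\dots,j_D=1}^n \zeta_{i,j_1,\dots,j_D}\,x_{j_1}\cdots x_{j_D},\qquad i=1,\dots,m.
\]
The \emph{random manifold} is $\M=\bar g^{-1}(0)$, where $\bar g(x)=\big(g(x),\tfrac12(|x|^2-1)\big)$. In the \emph{pointed model} we take $p=e_1$ and $v=e_2$, and condition on $g(p)=0$ and $dg_pv=0$. This amounts to deleting the monomials $x_1^D$ and $x_1^{D-1}x_2$.
\end{definition}

In both models $d\bar g$ almost surely has full rank on $\M$, by Sard's theorem and a direct check at $\pm p$. We work in the pointed model until Corollary~\ref{cor:typical}, which shows that it describes a typical unit tangent vector of the random manifold. As in \cite{HH}, the Lagrange system for the closest point to $u\in\R^n$ is
\[
G(x,\lambda;u)=\big(\bar g(x),\ d\bar g_x^T\lambda+x-u\big)=0,
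\]
and $G'$ is its Jacobian with respect to $(x,\lambda)$.

\begin{definition}
The \emph{ill-posed set} $\Sigma$ consists of those $u\in\R^n$ that have several closest points on $\M$, or a single closest point at which $G'$ is singular. For $p+tv\notin\Sigma$, the retraction $R_p(tv)$ is the closest point to $p+tv$.
\end{definition}

By compactness of $\M$ and the implicit function theorem, $\Sigma$ is closed and the closest point is a smooth function on its complement. Since $\M$ lies on the unit sphere, the closest points to $u$ are the maximizers of $\langle u,x\rangle$, and $\Sigma$ is a cone. In particular $R_p(tv)$ maximizes $x_1+tx_2$, so we should study the shadow of $\M$ on the plane of $p$ and $v$.

\subsection{The limit curve and the critical step length}

The outline of that shadow will be given, in the range that we need, by
\begin{equation}\label{eq:curve}
\mathcal C=\Big\{(a,b):\ a^2+b^2\le1,\quad D(1-a^2-b^2)=\alpha\big(1-a^{2D}-Da^{2D-2}b^2\big)\Big\}.
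\end{equation}
To put $\mathcal C$ in polar form, define
\[
\kappa(\theta)=\cos^{2D}\theta+D\cos^{2D-2}\theta\,\sin^2\theta,\qquad \xi_\theta(q)=(1+q)^D-\kappa(\theta).
\]
Primes on $\xi$ denote derivatives in $q$. The point $(1+q)^{-1/2}(\cos\theta,\sin\theta)$, with $q\geq0$, lies on $\mathcal C$ exactly when
\begin{equation}\label{eq:rho}
q\,\xi_\theta'(q)-\alpha\,\xi_\theta(q)=0.
\end{equation}
The left side is nonpositive at $q=0$, and its derivative is $(1-\alpha)\xi'+q\xi''\geq(1-\alpha)D$. Hence \eqref{eq:rho} has a unique solution $q=\rho(\theta)$, which is smooth, even and $\pi$-periodic. On $[0,\pi/2]$ the function $\kappa$ decreases strictly from $1$ to $0$, and $1-\kappa(\theta)=\binom D2\theta^4+O(\theta^6)$. Therefore $\rho(\theta)=O(\theta^4)$, and $1-a^2-b^2=\rho/(1+\rho)$ increases strictly from $0$ to $\alpha/D$ on this interval.

\begin{lemma}\label{lem:convex}
The simple closed curve $\mathcal C$ has positive curvature everywhere.
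\end{lemma}

\begin{proof}
At $(\pm1,0)$ the curvature is $1$, because $\rho(\theta)=O(\theta^4)$. For $|a|<1$ put $A=a^2$ and $\varphi(A)=1-\alpha A^{D-1}$. Then \eqref{eq:curve} says
\[
b^2=F(A):=\frac1{\varphi(A)}\int_A^1\varphi .
\]
Let $h_j=-\varphi^{(j)}/\varphi\geq0$ and $\chi=h_1F$. Since $\varphi$ is positive and concave on $[0,1]$, comparison with its tangent line at $A$ gives $\chi\le1/2$. From $F'=\chi-1$ and $h_j'=h_{j+1}+h_1h_j$ we obtain
\begin{equation}\label{eq:curv}
-b^3\,\frac{d^2b}{da^2}=F(1-\chi)+A\big(1-3\chi^2-2h_2F^2\big).
\end{equation}
We must show that this is positive. That is clear if $A=0$, and also if $D=2$, since then $h_2=0$. Assume $A>0$.

For $D=3$ we have $Ah_2=h_1$, so \eqref{eq:curv} is at least $A\big(\frac14-(3\chi-1)F/A\big)$. Put $y=\sqrt\alpha A$. Extending the integral in $F$ up to $1/\sqrt\alpha$ gives
\[
\frac FA\le\frac{(1-y)(2+y)}{3y(1+y)},\qquad 3\chi-1\le1-\frac2{(1+y)^2}\le\frac y2 .
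\]
If $3\chi>1$, then $y>\sqrt2-1$ and so $F/A<1/(3y)$. In every case $(3\chi-1)F/A<1/6$.

For $D\ge4$ it suffices to prove $F^2S<1$, where $S=3h_1^2+2h_2$. Put $w=h_2/h_1^2$. Using $h_1h_3=\frac{D-3}{D-2}h_2^2\ge\frac12h_2^2$, we find
\[
-\frac{(\varphi S^{-1/2})'}{\varphi}=\frac{6h_1^3+6h_1h_2+h_3}{S^{3/2}}\ge\frac{6+6w+w^2/2}{(3+2w)^{3/2}}>1 .
\]
The last inequality holds because the squares of numerator and denominator differ by $9+18w+2w^2+w^2(w/2-2)^2$. Integrating from $A$ to $1$ gives $\varphi S^{-1/2}>\varphi F$.
\end{proof}

By Lemma~\ref{lem:convex}, the function $a+tb$ has a unique maximizer $(a(t),b(t))$ on $\mathcal C$. Its polar angle increases from $0$ to $\pi/2$ as $t$ goes from $0$ to $\infty$. We define the \textit{critical step length} as
\begin{equation}\label{eq:tstar}
t_*=\sup\Big\{t\ge0:\ (D-1)\big(1-a(t)^2-b(t)^2\big)<1-\alpha\Big\}.
\end{equation}
It is finite exactly when $(D-1)\alpha/D>1-\alpha$, that is, when $\alpha>D/(2D-1)$.

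\begin{theorem}\label{thm:main}
Let $0<T<t_*$. If $\alpha<D/(2D-1)$, we also allow $T=\infty$. There is a constant $c=c(D,\alpha,T)>0$ such that for each $\epsilon>0$ the following hold w.o.p., simultaneously for all real $t$ with $|t|\le T$.
\begin{enumerate}
\item The point $u=p+tv$ satisfies $\dist(u,\Sigma)\ge c|u|$, and $|G'^{-1}|\le|u|/c$ at its closest point.
\item The numbers $\langle R_p(tv),p\rangle$ and $\langle R_p(tv),v\rangle$ are within $\epsilon$ of $a(t)$ and $b(t)$.
\end{enumerate}
If $\alpha>D/(2D-1)$, the length $t_*$ is optimal for both bounds in the first statement. For each $\epsilon>0$ there is $t\in(t_*-\epsilon,t_*)$ such that w.o.p.\ $\dist(p+tv,\Sigma)\le\epsilon$ and $|G'^{-1}|\ge1/\epsilon$ at $R_p(tv)$. In particular, $\dist(p+t_*v,\Sigma)\to0$ in probability.
\end{theorem}

\begin{example}
For quadrics the threshold is $\alpha=2/3$. Above it, solving \eqref{eq:curve} together with $a^2+b^2=\alpha$ gives
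\[
b^2=(1-\alpha)\sqrt{1+2/\alpha},\qquad a^2=\alpha-b^2,\qquad t_*=\frac ba\cdot\frac{1-\alpha a^2}{1-\alpha^2}.
\]
Thus $t_*\approx2.42$ for $\alpha=3/4$, and $t_*\approx0.92$ for $\alpha=9/10$.
\end{example}

\begin{example}
No bound on the reach can explain Theorem~\ref{thm:main}. Take $D=2$ and $\alpha=1/2$. The least singular value of $dg_p$ tends to $\sqrt2-1$. The corresponding combination of the Hessians $d^2g_i$ is a Gaussian symmetric matrix, whose norm on $T_p\M$ tends to $2$. So $\M$ has a principal curvature near $2/(\sqrt2-1)$, and w.o.p.\ its reach is below $0.21$. Even after rescaling to the unit sphere, the tangent line moves out to distance $2\sin(\pi/12)\approx0.52$ from $\M$. Nevertheless it avoids $\Sigma$.
\end{example}

\section{Closest Points on Slices}\label{sec:slices}

The points of $\M$ with $(x_1,x_2)\ne0$ are the points
\[
x(\theta,z)=\frac{(\cos\theta,\sin\theta,z)}{\sqrt{1+|z|^2}}\qquad\text{for which}\qquad f(\theta,z):=g(\cos\theta,\sin\theta,z)=0,
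\]
where $z\in\R^N$. For fixed $\theta$, the components of $f$ are independent, with covariance
\[
\E\, f_i(\theta,z)f_i(\theta,z')=\xi_\theta(\langle z,z'\rangle)/N.
\]
The law of $f$ is invariant under rotations of $\R^N$ and of $\R^m$. The outermost point of the shadow in direction $\theta$ comes from the zero of $f(\theta,\cdot)$ of least norm. We will show that this zero is unique, that it moves smoothly with $\theta$, and that its squared norm is close to $\rho(\theta)$. We begin with a deterministic lemma, in which $f$ is any smooth map.

\begin{definition}\label{def:regular}
A zero $z$ of $f=(f_1,\dots,f_m)$ is \emph{critical} if $z,\nabla f_1(z),\dots,\nabla f_m(z)$ are linearly dependent. If moreover $J=df_z$ has rank $m$, there is a unique $\lambda$ with $z+J^T\lambda=0$. The \emph{gap} of $z$ is then the least eigenvalue of the quadratic form $H=I+\sum_i\lambda_i\,d^2f_i(z)$ on $\ker J$. We call a critical zero \emph{$\gamma$-regular} if its gap and the least singular value of $J$ are both at least $\gamma$.
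\end{definition}

Expanding $|z|^2+2\langle\lambda,f(z)\rangle$ and $f$ at such a point shows that every nearby zero $z+w$ satisfies
\begin{equation}\label{eq:taylor}
|z+w|^2-|z|^2=w^THw+O(|w|^3),\qquad Jw=O(|w|^2).
\end{equation}

\begin{lemma}\label{lem:local}
Given $\gamma,C>0$, there are $\delta,\delta',L>0$ with the following property, in all dimensions. Let $f(\tau,z)$ be smooth, with derivatives of order at most four bounded by $C$ within distance $1$ of $(\tau_0,z_0)$. Let $z_0$ be a $\gamma$-regular zero of $f(\tau_0,\cdot)$ with $|z_0|\le C$. Then for $|\tau-\tau_0|\le\delta'$, the map $f(\tau,\cdot)$ has exactly one critical zero $z(\tau)$ in the ball $|z-z_0|\le\delta$. It is $\gamma/2$-regular, and all zeros $z$ in that ball satisfy
\[
|z|^2\ge|z(\tau)|^2+\tfrac\gamma4\,|z-z(\tau)|^2 .
\]
The constant $L$ bounds the first three derivatives of $z(\tau)$, the Lipschitz constant of its gap, and the inverse Jacobian of $(z,\lambda)\mapsto(f,\,z+J^T\lambda)$ at $z(\tau)$.
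\end{lemma}

\begin{proof}
At $z_0$ we have $|\lambda|\le C/\gamma$, so $H$ is bounded. Consider the linear system $Jw=r_1$, $Hw+J^T\ell=r_2$. The first equation bounds the component of $w$ orthogonal to $\ker J$. Projecting the second onto $\ker J$ bounds the rest of $w$, and then the second equation bounds $\ell$. So the inverse Jacobian is bounded in terms of $\gamma$ and $C$. The contraction principle gives a solution $(z(\tau),\lambda(\tau))$ that is unique in a ball of fixed radius, and implicit differentiation bounds its derivatives.

For small $\delta$ and $\delta'$, any critical zero in our ball has a Jacobian of full rank, and its multiplier $-(JJ^T)^{-1}Jz$ is close to $\lambda(\tau_0)$. It therefore equals $z(\tau)$. The matrix $H$ and the projection $I-J^T(JJ^T)^{-1}J$ are Lipschitz in $\tau$, and hence so is the gap. The inequality follows from \eqref{eq:taylor} after decreasing $\delta$ and then $\delta'$.
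\end{proof}

We return to the random map $f$. The first part of the next lemma supplies the derivative bounds in all our uses of Lemma~\ref{lem:local}. The second part is a uniform version of a bound in \cite[Prop.~3.2]{MS}.

\begin{lemma}\label{lem:gordon}
W.o.p.\ the derivatives of $g$ and $f$ of any fixed order are bounded by a constant on any fixed ball. For each $\epsilon>0$, w.o.p.\ every zero $(\theta,z)$ of $f$ satisfies $|z|^2>\rho(\theta)-\epsilon$.
\end{lemma}

\begin{proof}
The array $N^{-1/2}\zeta$ defines a multilinear form in $D+1$ vectors, whose value at unit vectors is Gaussian with variance at most $1/N$. Its norm is at most twice its maximum over a product of nets with $e^{O(n)}$ points. A union bound shows that the norm is w.o.p.\ bounded by a constant, which proves the first claim.

Next fix $\theta$ and $0\le q\le\rho(\theta)-\epsilon$, and write $\xi=\xi_\theta$. On the sphere $|z|^2=q$ we have $f(\theta,z)=\sqrt{\xi(q)/N}\;Z\Phi(z)$, where $Z$ is a standard Gaussian matrix with $m$ rows, and the unit vectors $\Phi(z)$ have inner products $\xi(\langle z,z'\rangle)/\xi(q)$. Gordon's inequality \cite{Gordon} states that
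\[
\E\min_z|Z\Phi(z)|\ \ge\ \sqrt{m-1}-\E\max_z\langle Y,\Phi(z)\rangle,
\]
where $Y$ is a standard Gaussian vector. Since $|\xi'|\le\xi'(q)$ on $[-q,q]$, the map $\Phi$ has Lipschitz constant $\sqrt{\xi'(q)/\xi(q)}$. By the Sudakov--Fernique inequality, the last expectation is at most $\sqrt{Nq\xi'(q)/\xi(q)}$. The minimum is a $1$-Lipschitz function of $Z$, so Gaussian concentration gives, w.o.p.,
\[
\min_{|z|^2=q}|f(\theta,z)|\ge\tfrac12\Big(\sqrt{\alpha\xi(q)}-\sqrt{q\xi'(q)}\Big).
\]
By \eqref{eq:rho} and compactness, the right side has a positive lower bound over all the pairs $(\theta,q)$ considered. A sufficiently fine finite net in $(\theta,\sqrt q)$ and the first claim finish the proof.
\end{proof}

\textbf{Counting critical zeros.} For $q>0$ define
\[
Q=\frac{q\xi_\theta'(q)}{\xi_\theta(q)},\qquad P=\frac{q\xi_\theta''(q)}{\xi_\theta'(q)}=\frac{(D-1)q}{1+q},\qquad \mathcal U=\{(\theta,q):\ q>0,\ P+Q<1\}.
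\]
Both $P$ and $Q$ are nondecreasing in $q$, since $\xi_\theta$ has nonnegative coefficients. We have $Q=\alpha$ exactly when $q=\rho(\theta)$, and there the condition $P+Q<1$ is the inequality in \eqref{eq:tstar}. On $\mathcal U$ we put $\Gamma=\sqrt{P/(1-Q)}\in(0,1)$.

We apply Definition~\ref{def:regular} to $f(\theta,\cdot)$. We also call a zero $(\theta,z)$ \textit{totally critical} if $(0,z)$ and the gradients of the $f_i$ in all the variables $(\theta,z)$ are linearly dependent. Such a zero is critical.

\begin{lemma}\label{lem:KR}
For every compact $K\subset\mathcal U$ there is $\gamma>0$ such that, for each $\epsilon>0$ and each $\theta'$, the following holds w.o.p. Let $(\theta,z)$ be a zero with $(\theta,|z|^2)\in K$ that is either totally critical, or critical with $\theta=\theta'$. Then it is $\gamma$-regular, $|z|^2$ is within $\epsilon$ of $\rho(\theta)$, and its gap is within $\epsilon$ of $(1-\Gamma)^2/(1+\Gamma^2)$.
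\end{lemma}

\begin{proof}
We use the Kac--Rice formula \cite[Ch.~6]{AW} in the following form. Let $\Psi$ be a smooth section of a Euclidean vector bundle over a Riemannian manifold. Suppose that $\Psi$ depends linearly on finitely many Gaussian variables, and that each $\Psi(w)$ has a density $p_w$. Then for every measurable weight $\mathcal W\ge0$, depending on $w$ and on these variables,
\begin{equation}\label{eq:KR}
\E\int_{\Psi^{-1}(0)}\mathcal W=\int p_w(0)\;\E\Big[\mathcal W\sqrt{\det(d\Psi\,d\Psi^T)}\ \Big|\ \Psi(w)=0\Big]\,dw .
\end{equation}
In this finite-dimensional setting, \eqref{eq:KR} is an instance of the coarea formula.

A totally critical zero with $z\neq0$ gives a zero of
\[
\Psi(\theta,z,\nu)=\big(f,\ \Pi_z\,\partial_zf^T\nu,\ \langle\nu,\partial_\theta f\rangle\big),\qquad \nu\in S^{m-1},
\]
where $\Pi_z$ projects onto $z^\perp$. For critical zeros with $\theta=\theta'$, we omit the variable $\theta$ and the last component. We treat the two cases together. By Lemma~\ref{lem:gordon}, it is enough to count zeros at which the first two derivatives of $f$ are bounded by a fixed constant. All estimates below are uniform on $K$.

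\textit{The local distribution.} By invariance, take $\nu=e_1$ and $z=re_1$, with $r^2=q$. Evaluate $\xi=\xi_\theta$ and its derivatives at $q$, and put $k=N-m$. Define
\[
y=\partial_{z_1}f_1,\qquad B=(\partial_{z_j}f_i)_{i,j\ge2},\qquad W=(\partial_{z_j}\partial_{z_l}f_1)_{j,l\ge2}.
\]
The monomials of degree $0$, $1$ and $2$ in $z_2,\dots,z_N$ have independent coefficients. Hence $B$ and $W$ are independent of each other and of $(\Psi,y,\partial_\theta f)$. The entries of $B$ are independent, with variance $\xi'/N$, and $\ker B$ has dimension $k$. The restriction of $W$ to $\ker B$ is $\sigma X$, where $\sigma^2=\xi''k/N$ and $X$ is a $k\times k$ GOE matrix with off-diagonal variance $1/k$, independent of $B$.

Given $f_1=0$, the variance of $y$ is $(\xi'+q\xi''-q\xi'^2/\xi)/N=\xi'(1+P-Q)/N$. Therefore
\[
\omega=\frac{y}{r\sigma}\qquad\text{has conditional variance}\qquad\frac{1+\Gamma^{-2}}k .
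\]
For the zeros that we count, $\omega$ lies in a fixed bounded interval. The functions $z_1^D$, $z_1^{D-1}\cos\theta$ and $z_1^{D-1}\sin\theta$ have independent $1$-jets, so the covariance of $\sqrt N(f_1,y,\partial_\theta f_1)$ is nonsingular. It does not depend on $n$. The last component of $\Psi$ therefore multiplies the joint density of $(\Psi,\omega)$ by at most $O(\sqrt N)$.

\textit{The Jacobian.} First let $\theta$ be fixed. Order the variables as $z_1$, then $(z_2,\dots,z_N)$, then $\nu$. At a zero of $\Psi$,
\[
d\Psi=\begin{bmatrix}y&0&0\\ *&B&0\\ *&W-\frac yrI&B^T\end{bmatrix},\qquad |\det d\Psi|=|y|\,\det(BB^T)\,\sigma^k\,|\det(X-\omega I)| .
\]
When $\theta$ varies, the matrix has the same shape. The block $B$ gains the column $(\partial_\theta f_i)_{i\ge2}$, and $X-\omega I$ gains a bounded row and column, remaining symmetric. For fixed $\delta>0$, adding $\mathrm i\delta I$ can only increase the modulus of the determinant of a real symmetric matrix. Taking a Schur complement then removes the extra row and column, at the cost of a constant factor. Given $\Psi=0$, the new column of $B$ has independent centered entries with a common variance $O(1/N)$. Rescaling it to variance $\xi'/N$ costs at most another constant factor, since $\det(BB^T+s\,bb^T)$ is affine in $s$ with nonnegative coefficients. In both cases we conclude that
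\[
|\det d\Psi|\le C_\delta\,\Delta\,\sigma^k\,|\det(X-(\omega-\mathrm i\delta)I)|.
\]
Here $\Delta$ is the Gram determinant of an $(m-1)\times N$ Gaussian matrix with variance $\xi'/N$. It is independent of $X$, and it is distributed as $(\xi'/N)^{m-1}\prod_{j=k+2}^N\chi_j^2$ with independent factors.

The function $\log|x-\omega+\mathrm i\delta|$ is $1/\delta$-Lipschitz in $x$. By Gaussian concentration, its sum over the eigenvalues of $X$ is subgaussian with a bounded variance parameter \cite[Sec.~2.3]{AGZ}. Together with the semicircle law, this shows that the last determinant has $L^2$ norm at most $\exp(k\Omega(\omega)+k\beta_\delta+o(k))$, uniformly for bounded $\omega$. Here $\beta_\delta\to0$ as $\delta\to0$, and $\Omega$ is the logarithmic potential of the semicircle law:
\[
\Omega(\omega)=\frac{\omega^2}4-\frac12\ \text{ if }|\omega|\le2,\qquad \Omega(\omega)=\frac{s^2}2-\log s\ \text{ if }|\omega|=s+\frac1s,\ 0<s\le1 .
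\]
Since $\delta$ is arbitrary, we absorb $\beta_\delta$ into the error term.

\textit{The exponent.} Put $\psi(\omega)=\Omega(\omega)-\omega^2/(2+2\Gamma^{-2})$. This even function increases on $[0,2]$, because $\Gamma<1$. At $\omega=s+1/s$ its derivative is $\omega\big(\frac{s^2}{1+s^2}-\frac{\Gamma^2}{1+\Gamma^2}\big)$. So its maximum is $\psi_*=-\frac12-\log\Gamma$, attained only at $|\omega|=\Gamma+1/\Gamma$.

Up to factors $e^{o(N)}$, Stirling's formula gives the following bounds for the terms in \eqref{eq:KR}:
\begin{align*}
\text{volume of }rS^{N-1}\times S^{m-1}:&\quad(2\pi eq/N)^{N/2}\,(2\pi e/m)^{m/2},\\
\text{density of }(\Psi,\omega)\text{ at }(0,\omega):&\quad(2\pi\xi/N)^{-m/2}\,(2\pi\xi'/N)^{-N/2}\,e^{-k\omega^2/(2+2\Gamma^{-2})},\\
L^2\text{ norm of the Jacobian}:&\quad(\xi'/e)^m(1-\alpha)^{-k}\cdot\big((1-\alpha)\xi''\big)^{k/2}\,e^{k\Omega(\omega)}.
\end{align*}
To the same accuracy their product is $(Q/\alpha)^{m/2}\big(eP/(1-\alpha)\big)^{k/2}e^{k\psi(\omega)}$, which equals
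\begin{equation}\label{eq:exponent}
\exp\Big(-\frac N2\Big[\alpha\log\frac\alpha Q+(1-\alpha)\log\frac{1-\alpha}{1-Q}\Big]-k\big(\psi_*-\psi(\omega)\big)\Big).
\end{equation}
The square bracket is a relative entropy. It is nonnegative, and it vanishes only when $Q=\alpha$.

Fix a small $\epsilon'>0$, and integrate \eqref{eq:exponent} over the bounded range of $(\theta,r,\omega)$. The expected number of zeros with $|q-\rho(\theta)|>\epsilon'$ or $\big||\omega|-\Gamma-1/\Gamma\big|>\epsilon'$ is exponentially small. W.o.p.\ the extreme eigenvalues of $X$ are within $\epsilon'$ of $\pm2$, and the least singular value of $B$ is at least $\frac12\sqrt{\xi'}(1-\sqrt\alpha)$ \cite{AGZ,DS}. By Cauchy--Schwarz and \eqref{eq:exponent}, the expected number of zeros at which one of these two properties fails is exponentially small as well. By Markov's inequality, w.o.p.\ there are no zeros of any of these kinds.

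At the remaining zeros, $\partial_zf=\left[\begin{smallmatrix}y&0\\ *&B\end{smallmatrix}\right]$ has bounded norm, and its diagonal blocks have singular values bounded below. So its least singular value is bounded below, and its kernel is $\ker B$. The multiplier is $\lambda=-(r/y)\nu$, so $H$ restricts to $I-X/\omega$. The gap is thus $1-2/(\Gamma+1/\Gamma)+O(\epsilon')$. This proves the lemma.
\end{proof}

\textbf{Continuation from the base point.} Lemma~\ref{lem:KR} alone gives neither existence nor uniqueness, because it ignores subexponential factors. We obtain both by following the known zero $z=0$ away from $\theta=0$.

\begin{theorem}\label{thm:slices}
Let $\theta_1\in(0,\pi)$ be such that $(\theta,\rho(\theta))\in\mathcal U$ for $0<\theta\le\theta_1$. There are $c,C>0$ such that w.o.p.\ there is a smooth curve $z(\theta)$, $|\theta|\le\theta_1$, of $c$-regular zeros, with three derivatives bounded by $C$, for which
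\begin{equation}\label{eq:growth}
|z|^2\ge|z(\theta)|^2+c\min\big(1,|z-z(\theta)|^2\big)\qquad\text{whenever }f(\theta,z)=0 .
\end{equation}
For each $\epsilon>0$, w.o.p.\ the function $\rho_n(\theta)=|z(\theta)|^2$ is within $\epsilon$ of $\rho$ in $C^2[-\theta_1,\theta_1]$.
\end{theorem}

\begin{proof}
\textit{Near the base point.} The matrix $\partial_zf(0,0)$ is an $m\times N$ Gaussian matrix with variance $D/N$, and at $z=0$ we have $\lambda=0$ and $H=I$. So w.o.p.\ this zero is regular with a fixed constant. Lemma~\ref{lem:local} gives a curve $z(\theta)$ and constants $\delta_0,\delta_0',L_0$. Since $\partial_\theta f(0,0)=dg_pv=0$, we have $z'(0)=0$, and hence $|z(\theta)|\le L_0\theta^2$. At $q=L_0^2\theta^4$, as $\theta\to0$, we have
\[
P\to0,\qquad Q\to DL_0^2\Big/\Big(DL_0^2+\tbinom D2\Big)<1 .
\]
Choose $0<\theta_0<\min(\delta_0',\theta_1)$ so small that
\[
(\theta_0,L_0^2\theta_0^4)\in\mathcal U,\qquad L_0\theta_0^2\le\delta_0/2,\qquad 2\rho(\theta_0)\le\delta_0^2 .
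\]
For $|\theta|\le\theta_0$, inequality \eqref{eq:growth} follows from Lemma~\ref{lem:local} when $|z|\le\delta_0$, and from $|z(\theta)|\le\delta_0/2$ otherwise.

\textit{Extending the curve.} We treat $[\theta_0,\theta_1]$, and the negative interval is handled in the same way. Choose $\eta>0$ below the minimum of $\rho$ on $[\theta_0,\theta_1]$, and so small that $\mathcal U$ contains
\[
K=\big\{\theta_0\le\theta\le\theta_1,\ |q-\rho(\theta)|\le\eta\big\}\ \cup\ \big\{\theta=\theta_0,\ \rho(\theta_0)-\eta\le q\le L_0^2\theta_0^4\big\}.
\]
Lemma~\ref{lem:KR} gives $\gamma$, and then Lemma~\ref{lem:local} gives $\delta,\delta',L$. Put $\beta=\min(\eta/2,\gamma\delta^2/32)$. Finally choose $\epsilon'>0$ and a partition of $[\theta_0,\theta_1]$ with mesh $h$, where $\epsilon'$ and $h$ are small in terms of all these constants.

Call a zero $(\theta,z)$ \textit{marked} if $\theta\in[\theta_0,\theta_1]$, if $|z|^2\le\rho(\theta)+\eta$, and if it is either totally critical, or critical with $\theta$ a node of the partition. By Lemmas~\ref{lem:gordon} and~\ref{lem:KR}, w.o.p.\ every marked zero is $\gamma$-regular and has $|z|^2$ within $\epsilon'$ of $\rho(\theta)$. The same lemmas apply to $z(\theta_0)$, because of the second part of $K$, so this zero is marked. It is the only marked zero at $\theta_0$, since $\rho(\theta_0)+\eta\le\delta_0^2$.

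By Lemma~\ref{lem:local}, each marked zero lies on a branch of regular zeros defined over the intervals of the partition that contain its $\theta$. On this branch $|z|^2$ stays within $\epsilon'+O(h)<\eta$ of $\rho$, so the branch passes through a marked zero at each node. Two branches that meet coincide, by local uniqueness. By induction over the nodes, each node carries exactly one marked zero, and all marked zeros lie on a single curve $z(\theta)$ extending the one above.

\textit{Global minimality.} Let $I$ be an interval of the partition, and let $z_I$ be the value of the curve at its left endpoint. Consider the compact set
\[
\mathcal Z=\big\{(\theta,z):\ \theta\in I,\ f(\theta,z)=0,\ |z|^2\le|z_I|^2+\beta,\ |z-z_I|\ge\delta\big\}.
\]
It has no point with $|z-z_I|=\delta$, because at such a zero Lemma~\ref{lem:local} gives $|z|^2\ge|z_I|^2+\gamma\delta^2/16-O(h)$. Suppose that $\mathcal Z$ is nonempty. A minimizer of $|z|$ on $\mathcal Z$ is then a local minimizer among all zeros with $\theta\in I$. It is critical if $\theta$ is an endpoint of $I$, and totally critical otherwise. It also has $|z|^2\le\rho(\theta)+\eta$, so it is marked. But then it lies on the curve and $|z-z_I|\le Lh<\delta$, a contradiction. Hence all zeros with $\theta\in I$ and $|z-z_I|\ge\delta$ satisfy $|z|^2\ge|z(\theta)|^2+\beta/2$. Lemma~\ref{lem:local} covers the other zeros, and \eqref{eq:growth} follows.

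\textit{Convergence.} We have shown that $|\rho_n-\rho|\le\epsilon'+O(h)+O(\theta_0^4)$. Repeat the argument with a smaller $\theta_0$, and then with smaller $\epsilon'$ and $h$. This produces the same curve, since $z(\theta)$ is the unique zero of least norm. So w.o.p.\ $\rho_n-\rho$ is as small as we wish in the uniform norm, while its third derivative obeys the bound from the first run. The Landau--Kolmogorov interpolation inequality makes it small in $C^2$.
\end{proof}

\section{Convergence of the Homotopy}\label{sec:homotopy}

Theorem~\ref{thm:slices} reduces the search for the closest point to a maximization in the single variable $\theta$, which Lemma~\ref{lem:convex} controls.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\hat u=u/|u|=(\cos\phi,\sin\phi,0)$. We let $\phi$ range over the compact interval $|\phi|\le\arctan T$, where $\arctan\infty=\pi/2$. Define
\[
\Lambda(\theta)=\frac{\cos(\theta-\phi)}{\sqrt{1+\rho(\theta)}},\qquad \Lambda_n(\theta)=\frac{\cos(\theta-\phi)}{\sqrt{1+\rho_n(\theta)}} .
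\]
By Lemma~\ref{lem:convex}, $\Lambda$ has a unique maximizer $\theta_\phi$ in $[-\pi,\pi]$. It is the polar angle of $(a(t),b(t))$, and $\Lambda(\theta_\phi)>0>\Lambda''(\theta_\phi)$. The hypothesis on $T$ allows us to apply Theorem~\ref{thm:slices} with some $\theta_1>\max_\phi|\theta_\phi|$.

\textit{The closest point.} Choose an interval $I_\phi\subset[-\theta_1,\theta_1]$ of fixed length centered at $\theta_\phi$, on which $-\Lambda''$ and $\cos(\theta-\phi)$ are bounded below by a positive constant, uniformly in $\phi$. W.o.p.\ $\Lambda_n$ is uniformly concave on $I_\phi$, and its maximizer $\theta_n$ is as close to $\theta_\phi$ as we wish. Put $x^*=x(\theta_n,z(\theta_n))$. We claim that
\begin{equation}\label{eq:global}
\langle\hat u,x^*-x\rangle\ge c_1|x-x^*|^2\qquad\text{for all }x\in\M,
\end{equation}
with a constant $c_1>0$. If $x=x(\theta,z)$ with $\theta\in I_\phi$, the left side equals
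\[
\Lambda_n(\theta_n)-\Lambda_n(\theta)+\cos(\theta-\phi)\Big[(1+\rho_n(\theta))^{-1/2}-(1+|z|^2)^{-1/2}\Big].
\]
By concavity and \eqref{eq:growth}, this is at least a constant times $(\theta-\theta_n)^2+\min(1,|z-z(\theta)|^2)$. This gives \eqref{eq:global}, because $x(\cdot,\cdot)$ and $z(\cdot)$ are Lipschitz and $|x-x^*|\le2$. Any other $x\in\M$ either has $\langle\hat u,x\rangle\le0$, or has $\langle\hat u,x\rangle\le\Lambda(\theta)+\epsilon'$ with $\theta\notin I_\phi$, by Lemma~\ref{lem:gordon}. Here $\epsilon'$ is as small as we wish. For these $x$ the left side of \eqref{eq:global} is bounded below by a positive constant, and the claim follows. Hence $x^*$ is the unique closest point, and the second statement of the theorem holds for it.

\textit{Conditioning.} The last $N$ columns of $dg_{x^*}$ form the matrix $(1+\rho_n)^{-(D-1)/2}\partial_zf$, and $dg_{x^*}x^*=0$ by Euler's identity. So the least singular value of $d\bar g_{x^*}$ is bounded below. By \eqref{eq:taylor} and \eqref{eq:global}, the zero $x^*-\hat u$ of $z\mapsto\bar g(\hat u+z)$ has gap at least $2c_1$. We can therefore apply Lemma~\ref{lem:local} with the data point as the parameter, and it bounds $G'^{-1}$ at $\hat u$. If $x'$ is a closest point to some $u'$, then $\langle u',x'-x^*\rangle\ge0$, and \eqref{eq:global} gives $|x'-x^*|\le|u'-\hat u|/c_1$. For $u'$ in a ball of fixed radius about $\hat u$, the lemma then shows that $x'$ is unique and regular. So this ball avoids $\Sigma$.

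Replacing $\hat u$ by $u$ multiplies the distance to the cone $\Sigma$ by $|u|$. It also multiplies the block $H$ of $G'$ by $|u|$ and leaves the other blocks unchanged. The blocks of $G'^{-1}$ are then multiplied by $|u|^{-1}$, $1$ or $|u|$. This proves the first statement.

\textit{Optimality.} Let $t_*<\infty$ and fix $0<t<t_*$. At $(\theta_\phi,\rho(\theta_\phi))$ we have
\[
\Gamma^2=\frac{(D-1)(1-a(t)^2-b(t)^2)}{1-\alpha},
\]
which tends to $1$ as $t\to t_*$. Apply Lemma~\ref{lem:KR} with $\theta'=\theta_\phi$. Since the gap is Lipschitz along the curve, w.o.p.\ the gap $\mu$ of $z(\theta_n)$ is at most $2(1-\Gamma)^2$.

Take a curve of zeros $z_s$ of $f(\theta_n,\cdot)$ that starts at $z(\theta_n)$, with a unit eigenvector for $\mu$ as its velocity. By \eqref{eq:taylor}, $|z_s|^2=\rho_n(\theta_n)+\mu s^2+o(s^2)$. The curve $x_s=x(\theta_n,z_s)$ has initial speed $(1+\rho_n(\theta_n))^{-1/2}$, and so
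\[
|x_s-u|^2-|x^*-u|^2=\mu\,\langle u,x^*\rangle\,|x_s-x^*|^2+o(s^2).
\]
Thus the gap $\bar\mu$ of the closest point problem for $u$ satisfies $\bar\mu\le\mu|u|\le2(1-\Gamma)^2|u|$. If $w\in T_{x^*}\M$ is a unit eigenvector for $\bar\mu$, then $G'(w,\ell)=(0,\bar\mu w)$ for a suitable $\ell$. Hence $|G'^{-1}|\ge1/\bar\mu$.

Now move the data point along $u-sx^*$, for $0\le s\le\bar\mu$. The point $x^*$ stays critical, and $H$ becomes $H-sI$. Suppose that this segment avoids $\Sigma$. Then the set of $s$ for which $x^*$ is the closest point is closed, and it is open by the implicit function theorem. So it contains $s=\bar\mu$, where $G'$ is singular, a contradiction. Hence $\dist(u,\Sigma)\le\bar\mu$. Taking $t$ close to $t_*$ completes the proof.
\end{proof}

\textbf{The number of steps.} Algorithm~2 of \cite{HH} starts from $(x,\lambda)=(p,0)$. On each interval of a partition of the path, it takes an Euler step for the equation $G=0$ and corrects the result by Newton's method. Our estimates make the size of the partition independent of the dimension.

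\begin{corollary}\label{cor:steps}
For every finite $0<T<t_*$ there is an integer $s=s(D,\alpha,T)$ for which the following holds w.o.p. Run the algorithm along $p+tv$, $0\le t\le T$, with $s$ equal steps and one Newton iteration per step. Then $j$ further Newton iterations give $R_p(Tv)$ with error at most $2^{-2^j}$, for every $j\geq0$.
\end{corollary}

\begin{proof}
Let $Y(t)$ consist of the closest point to $p+tv$ and its multiplier. By Theorem~\ref{thm:main} there is a constant $C$ with $|G'^{-1}|\le C$ at $Y(t)$, and so $|Y'(t)|\le C$. In particular the multipliers are bounded. By Lemma~\ref{lem:gordon}, $G''$ is bounded within distance $1$ of the path. Hence there is a constant $r\in(0,1]$ such that, at distance $d\le r$ from $Y(t)$, we have $|G'^{-1}|\le2C$ and a Newton iteration leaves an error of at most $d^2/r$.

Take $s\ge12CT/r$, and suppose that the error at some node is at most $r/4$. The Euler step has length at most $2CT/s$, and $Y$ moves by at most $CT/s$. The error at the next node is therefore at most $r/2$ before the correction and at most $r/4$ after it. By induction this holds at $t=T$, and quadratic convergence gives the claim.
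\end{proof}

\textbf{Most tangent lines of one manifold.} We finish by removing the conditioning in Definition~\ref{def:model}.

\begin{corollary}\label{cor:typical}
Let $\M$ be the random manifold, with no conditioning.
\begin{enumerate}
\item Fix one of the assertions that Theorem~\ref{thm:main} or Corollary~\ref{cor:steps} makes w.o.p. There is $c_2>0$ such that, with probability tending to $1$, it holds for all $(p,v)$ in the unit tangent bundle of $\M$ outside a set of relative volume $e^{-c_2n}$.
\item If $\alpha<D/(2D-1)$, there is $c_3>0$ with the following property. Choose $p\in\M$ uniformly, and then choose a subspace $V\subset T_p\M$ of dimension $\lfloor c_3n\rfloor$ uniformly. With probability tending to $1$, the retraction $R_p$ is single-valued and smooth on all of $V$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply \eqref{eq:KR} to $g$ on the unit sphere, and then to $v\mapsto dg_pv$ on the unit sphere of $p^\perp$. By rotation invariance we obtain
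\[
\frac{\E\operatorname{vol}\{(p,v):\text{ the assertion fails}\}}{\E\operatorname{vol}\{(p,v)\}}=\frac{\E\big[\det(JJ^T)\,\mathbf 1_{\text{fails}}\big]}{\E\det(JJ^T)} .
\]
The right side refers to the pointed model, with $J=\partial_zf(0,0)$. The ratio of the $L^2$ norm of $\det(JJ^T)$ to its mean is $\prod_{j=N-m+1}^N(1+2/j)^{1/2}$, which is bounded. By Cauchy--Schwarz the right side is exponentially small. Subag \cite[Thm.~2]{Subag} proved that the variance of $\operatorname{vol}\M/\E\operatorname{vol}\M$ tends to zero. The first statement now follows from Markov's inequality.

For the second, let $c$ be the constant of Theorem~\ref{thm:main} for $T=\infty$. Fix a $c/2$-net of the unit sphere of $\R^{\lfloor c_3n\rfloor}$ with at most $(1+4/c)^{c_3n}$ points, and carry it to $V$ by a uniformly random isometry. Each net point $v'$ is a uniform unit tangent vector. If $c_3$ is small, a union bound shows that, with probability tending to $1$, all of them satisfy $\dist(p+tv',\Sigma)\ge c|p+tv'|$ for all $t$. Every unit vector $v\in V$ has a net point with $|tv-tv'|\le c|t|/2$, and so $p+tv\notin\Sigma$.
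\end{proof}

\begin{remark}
The length $t_*$ is sharp for the distance to $\Sigma$ and for the condition number. We have not proved that the tangent line actually meets $\Sigma$ beyond $t_*$, or that path tracking must then return a wrong answer. Our results also concern typical pairs $(p,v)$. The later iterates of an optimization method depend on the equations, and they could lie in the exceptional set of Corollary~\ref{cor:typical}.
\end{remark}

\end{document}
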